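# EXPONENTIAL RANKS AND BQP-COMPLETENESS FOR COUPLED SYLVESTER TENSOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** A Sylvester tensor equation with symmetric positive definite (SPD) coefficient matrices and a rank-one right-hand side has approximate solutions whose rank is bounded independently of the order $d$. We show that, in the worst case, this property is lost as soon as two equations are coupled. We construct systems with two unknown tensors, SPD coefficient blocks of size $O(d)$, condition number polynomial in $d$ and one nonzero entry on the right-hand side. Every approximation of their first unknown with relative error $1/2$ has rank $2^{\Omega(d)}$ in the canonical format and in every tensor train or hierarchical Tucker format. The same bound is attained with coefficient matrices of bounded size, both by two-unknown systems with an SPD system matrix and by two consistent equations in one unknown. Without symmetry, two unknowns and $2\times2$ coefficient matrices can force rank $2^{d^c}$ for a constant $c>0$. In each of these four classes, estimating one entry of the solution is BQP-complete under polynomial bounds on the data and on the (pseudo)inverse of the system matrix. For order three and mode size $L$, SPD blocks with condition number polylogarithmic in $L$ can force all three mode ranks to be $\Omega(L/\log L)$.

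**Keywords** Coupled Sylvester tensor equations, low-rank approximation, curse of dimensionality, gradient-based iteration, BQP-completeness.

**MSC(2010)** 65F10, 15A69, 68Q17.

## 1. Introduction

This paper concerns the cost of solving coupled versions of the Sylvester tensor equation

$$\mathcal Y\times_1V_1+\cdots+\mathcal Y\times_dV_d=\mathcal W,\tag{1.1}$$

where $V_j\in\mathbb R^{L_j\times L_j}$, $\mathcal Y,\mathcal W\in\mathbb R^{L_1\times\cdots\times L_d}$, and $\times_j$ is the mode-$j$ product. The first version has two unknowns,

$$\begin{cases}\sum_j\mathcal Y\times_jV_j+\sum_j\mathcal Z\times_jP_j=\mathcal W_1,\\ \sum_j\mathcal Y\times_jT_j+\sum_j\mathcal Z\times_jQ_j=\mathcal W_2,\end{cases}\tag{1.2}$$

and the second has one,

$$\sum_j\mathcal Y\times_jV_j=\mathcal W_1,\qquad\sum_j\mathcal Y\times_jT_j=\mathcal W_2.\tag{1.3}$$

Gradient-based iterative (GI) algorithms were developed for matrix equations by Ding and Chen [7]. Chen and Lu [6] carried them over to (1.1), and Zhang and Wang [24] added relaxation. Li, Huang, Cui and Zheng [17] reduced the cost of a step with their DGI and NMGI algorithms, and treated all three equations for $d=3$. In each case they found the optimal GI convergence factor $(\kappa^2-1)/(\kappa^2+1)$, where $\kappa$ is the condition number of the system matrix. Their argument works for every $d$. By iteration count, then, the coupled systems look no harder than (1.1).

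Each step, however, handles $L_1\cdots L_d$ numbers. For (1.1) this cost can often be avoided. If the $V_j$ are SPD and $\mathcal W$ has rank one, exponential sums give relative error $\varepsilon$ with a rank that is polylogarithmic in $\kappa/\varepsilon$ and independent of $d$; see Grasedyck [10] and Kressner and Tobler [15]. Shi and Townsend [21] bounded the ranks for normal coefficients with separated spectra, and Jarlebring et al. [12] treated generalized Sylvester equations with low-rank commutators. For general SPD operators of low Kronecker rank, Kressner and Uschmajew [16] obtained algebraic singular value decay with an exponent of order $1/\kappa$. They asked for assumptions weaker than commutativity that give exponential decay.

Systems (1.2) and (1.3) are among the smallest departures from (1.1). It is therefore natural to ask whether they can be solved at a cost polynomial in $d$, $\kappa$ and the mode sizes. We study four classes.

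- **Class I:** (1.2), with every block $U_j=\begin{pmatrix}V_j&P_j\\T_j&Q_j\end{pmatrix}$ SPD.
- **Class II:** (1.2), with an SPD system matrix and all $L_j\le22$.
- **Class III:** (1.2), with all $L_j=2$ and no symmetry assumption.
- **Class IV:** (1.3), consistent, with all $L_j\le112$.

We show that each class can reproduce the output of any quantum circuit in its solution, with polynomial condition number and one nonzero entry on the right-hand side. This has three worst-case consequences.

- Approximating $\mathcal Y$ to relative error $1/2$ can require rank $2^{\Omega(d)}$ in Classes I, II and IV, and rank $2^{d^c}$ in Class III (Theorem 7.1).
- For $d=3$, the solution of a Class I system of polylogarithmic condition number can be almost incompressible (Theorem 7.2).
- Estimating one entry of $\mathcal Y$ is complete for BQP, the class of promise problems solvable in quantum polynomial time (Theorem 7.3). Hence a classical solver of polynomial cost, in any data format, would imply $\mathrm{BPP}=\mathrm{BQP}$.

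The first two statements need no complexity assumption.

The closest complexity result is that of Harrow, Hassidim and Lloyd [11], who proved that inverting general sparse matrices is BQP-complete. Their matrices couple several tensor factors at once. In (1.2) and (1.3) every term acts in a single mode, and the modes can interact only through an index with two values. A symmetric system (1.2) is a Hamiltonian on a star graph. Bansal, Bravyi and Terhal [4] gave an approximation scheme for the least eigenvalue of certain such Hamiltonians. Aharonov et al. [3] showed that ground states can be highly entangled across a link of bounded dimension.

We borrow several tools from this literature: the Feynman–Kitaev history of a circuit [14], large penalty terms [13], moving qubits between particles [2], and swapping into fresh wires [20]. Section 5 uses Lloyd's ideas of frequency addressing and of control by two generators [18, 19]. Packing many equations into two in Section 6 is in the spirit of Gelfand and Ponomarev [8].

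Section 2 collects definitions and lemmas. Sections 3–6 give the constructions for the four classes, Section 7 derives the main theorems, and Section 8 lists the cases left open.

## 2. Preliminaries

We identify tensors with vectors in $\bigotimes_j\mathbb R^{L_j}$ and reorder tensor factors freely. The symbol $\|\cdot\|$ denotes the Frobenius norm of a tensor and the spectral norm of an operator. A *Kronecker sum* is a sum of operators each acting in one mode; multiples of the identity are included. Let $H_1,H_2,H_3,H_4$ be the Kronecker sums of the $V_j,T_j,P_j,Q_j$, respectively. The system matrices of (1.2) and (1.3) are

$$U=\begin{pmatrix}H_1&H_3\\H_2&H_4\end{pmatrix},\qquad K=\begin{pmatrix}H_1\\H_2\end{pmatrix}.$$

**Definition 2.1.** A system is *$\beta$-bounded* if its coefficient matrices have norm at most $\beta$, all singular values of its system matrix are at least $1/\beta$, and $(\mathcal W_1,\mathcal W_2)$ has exactly one nonzero entry, of modulus at most $\beta$. In Class I we also require $U_j\succeq\beta^{-1}I$.

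Such a system has $\kappa\le2d\beta^2$.

**Definition 2.2.** For a set $\mathcal I$ of modes, $\mathcal X_{(\mathcal I)}$ is the matricization of $\mathcal X$ with row indices in $\mathcal I$. Each edge of a binary tree whose leaves are the modes determines such a set. The *tree rank* of $\mathcal X$ is the minimum, over all these trees, of the largest rank of the corresponding matricizations.

The tree rank is a lower bound for the canonical rank, for the largest tensor train rank in any ordering, and for the largest hierarchical Tucker rank on any binary tree.

Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, and put

$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=XZ=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The factors of $\mathcal D=(\mathbb R^2)^{\otimes q}$ are called *wires*, and $X_j,Z_j,J_j$ act on wire $j$.

**Definition 2.3.** A *circuit of size $g$* on $q$ wires, where $3\le q\le g$, is a product $C$ of at most $g$ gates. A gate is a rotation $e^{\theta J_j}$ with $|\theta|\le\pi$, or

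$$\mathrm{CNOT}_{ij}=I-\tfrac12(I-Z_i)(I-X_j),\qquad i\ne j.$$

The *output* is $\Psi=C\psi_0$, where $\psi_0=e_0^{\otimes q}$.

**Definition 2.4.** A system *simulates* $C$ if its solution $\mathcal Y$ has two properties.

1. For some tensor $\xi$, $\|\mathcal Y-\Psi\otimes\xi\|\le\|\mathcal Y\|/10$. Here each wire is identified with the span of two coordinate vectors in a mode of its own, and $\xi$ lives on the remaining modes.
2. A designated entry of $\mathcal Y$ differs from $\langle\psi_0,\Psi\rangle$ by at most $1/10$.

Below, "poly" denotes a quantity bounded by a fixed polynomial in $g$. For a fixed finite set of rational gates, all our constructions produce rational data in time poly.

The first lemma is a version of the projection lemma of [13] for inverses.

**Lemma 2.1.** *Let $\Gamma$ be symmetric positive semidefinite with nonzero eigenvalues at least $1$, and let $\Pi$ be the orthogonal projector onto $\mathcal N=\ker\Gamma$. Let $B_0=\Pi B|_{\mathcal N}$ be invertible, with $\|B\|,\|B_0^{-1}\|\le\mu$ and $\mu\ge1$. If $\lambda\ge4\mu^3$, then*

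$$\|(\lambda\Gamma+B)^{-1}-B_0^{-1}\Pi\|\le8\mu^4/\lambda.$$

*If $B$ is symmetric and $B_0$ is SPD, then $\lambda\Gamma+B$ is SPD.*

**Proof.** On $\mathcal N\oplus\mathcal N^\perp$ write $\lambda\Gamma+B=\begin{pmatrix}B_0&B_{01}\\B_{10}&D\end{pmatrix}$. Then $\|D^{-1}\|\le2/\lambda$. The Schur complement $B'=B_0-B_{01}D^{-1}B_{10}$ satisfies $\|B'-B_0\|\le2\mu^2/\lambda\le1/(2\mu)$. Hence $\|B'^{-1}\|\le2\mu$ and $\|B'^{-1}-B_0^{-1}\|\le4\mu^4/\lambda$.

The other blocks of the inverse are

$$-B'^{-1}B_{01}D^{-1},\qquad-D^{-1}B_{10}B'^{-1},\qquad D^{-1}+D^{-1}B_{10}B'^{-1}B_{01}D^{-1}.$$

Each has norm at most $4\mu^4/\lambda$, which proves the estimate. Under the last hypothesis, both $D$ and $B'$ are SPD. □

**Lemma 2.2** ([1, 22]). *For circuits whose rotations have $\cos\theta=3/5$, it is BQP-hard to decide whether $\langle\psi_0,\Psi\rangle\ge0.9$ or $\langle\psi_0,\Psi\rangle\le0.1$.*

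The usual form of this result concerns the probability $\|\frac12(I+Z_1)\Psi\|^2$. That probability is the first entry of the output of $C^{-1}\mathrm{CNOT}_{1,q+1}C$, which gives the form above.

**Lemma 2.3** ([9, 11]). *Let $A$ be a rational matrix with at most $2^s$ rows and columns. Suppose that a given classical circuit of size $s$ lists the nonzero entries of any row or column, and that the nonzero singular values of $A$ lie in $[1/s,s]$. Then any entry of $A^+$ can be estimated within $1/s$, with bounded error probability, in quantum time polynomial in $s$.*

This is the block encoding of the pseudoinverse of a sparse matrix in [9], followed by a Hadamard test.

## 3. Coupled equations with two unknowns and positive definite blocks

In this section every mode receives its own copy of a time index. The second unknown forces the copies to agree. Different times are represented by nearly parallel vectors, so that a single mode can impose an equation between them.

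**Construction 3.1.** Divide the wires into $d\ge2$ nonempty groups of sizes $q_1,\dots,q_d$. Put $m=300g$, and let $\eta,\lambda,\delta>0$ be parameters with $d\eta^2\le1$.

**Step 1.** Write the circuit as $m$ equations for $y_1,\dots,y_m\in\mathcal D$. The first is $y_1=\psi_0$. If $y$ is the latest unknown, a rotation adds $y'-e^{\theta J_j}y=0$, and $\mathrm{CNOT}_{ij}$ adds

$$z-\tfrac12(I-Z_i)y=0,\qquad y'-y+(I-X_j)z=0.$$

After the last gate, add equations $y'-y=0$ until there are $m$. Denote the system by $Fy=r$, where $r=(\psi_0,0,\dots,0)$. All blocks $F_{kt}$ in row $k$ act on one wire. Let $j(k)$ be its group.

**Step 2.** Let $f_1,\dots,f_m$ be the standard basis of $\mathbb R^m$. Put $v_m=f_m$ and $v_t=f_m+\eta f_t$ for $t<m$. On the $j$th mode $\mathbb R^m\otimes(\mathbb R^2)^{\otimes q_j}$ define

$$A_j(v_t\otimes x)=t\,v_t\otimes x,\qquad E_j(v_t\otimes x)=\sum_{k:\,j(k)=j}f_k\otimes F_{kt}x.$$

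**Step 3.** Set

$$U_j=\lambda\begin{pmatrix}A_j^TA_j&-A_j^T\\-A_j&I\end{pmatrix}+\begin{pmatrix}E_j^TE_j&0\\0&0\end{pmatrix}+\delta I,$$

and take $\mathcal W_1=(m\eta)^{-1}f_1\otimes f_m^{\otimes(d-1)}\otimes\psi_0$ and $\mathcal W_2=0$.

**Theorem 3.1.** *For suitable $\eta,\lambda,\delta$, Construction 3.1 gives a poly-bounded system in Class I with $L_j=m2^{q_j}$ and*

$$\|\mathcal Y-f_m^{\otimes d}\otimes\Psi\|\le1/20.\tag{3.1}$$

*In particular, if every group is a single wire, the system simulates $C$.*

**Proof.** Each block row and column of $F$ has at most three nonzero blocks, of norm at most $2$. So $\|F\|\le6$. Since the gates are orthogonal, forward substitution shows that every block of $F^{-1}$ has norm at most $2$. So $\|F^{-1}\|\le2m$. Also $F^Tr=r$.

The solution $y^*=F^{-1}r$ has $\|y_t^*\|\le1$, and $y_t^*=\Psi$ for all but at most $3g$ indices. Therefore

$$\Big\|\frac1m\sum_ty_t^*-\Psi\Big\|\le\frac1{50}.\tag{3.2}$$

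We have $U=\lambda\Gamma+B+d\delta I$, where $\Gamma$ and $B$ are the matrices of the quadratic forms $\sum_j\|A_j\mathcal Y-\mathcal Z\|^2$ and $\sum_j\|E_j\mathcal Y\|^2$. Expansion in the basis $v_{t_1}\otimes\cdots\otimes v_{t_d}$ shows that $\mathcal N=\ker\Gamma$ is the range of the injection

$$\iota(y)=\Big(\sum_tv_t^{\otimes d}\otimes y_t,\ \sum_tt\,v_t^{\otimes d}\otimes y_t\Big).$$

Since $\|v_t^{\otimes d}\|\le2$, we have $\|\iota\|\le\mathrm{poly}$.

We first solve the system compressed to $\mathcal N$. By Step 2,

$$\langle\iota y,B\iota y\rangle=\sum_{s,t}\langle v_s,v_t\rangle^{d-1}\,y_s^T(F^TF)_{st}\,y_t.$$

Here $\langle v_s,v_t\rangle=1$, except that it is $1+\eta^2$ when $s=t<m$. Thus $\iota^TB\iota=F^TF+\Delta$, where $\Delta\succeq0$ and $\|\Delta\|=O(d\eta^2)$. It follows that $B_0$ is SPD, and that

$$B_0^{-1}\Pi=\iota(F^TF+\Delta)^{-1}\iota^T$$

has norm at most poly.

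For $w=(\mathcal W_1,0)$ we have $\iota^Tw=r/m$, and $(F^TF)^{-1}r=y^*$. Moreover $\|v_t^{\otimes d}-f_m^{\otimes d}\|^2\le2d\eta^2$. Hence the first component of $B_0^{-1}\Pi w$ is within $\eta\cdot\mathrm{poly}$ of $f_m^{\otimes d}\otimes\frac1m\sum_ty_t^*$. Fix $\eta=1/\mathrm{poly}$ so that this distance is at most $1/100$. The matrix $[v_1,\dots,v_m]$ then has condition number $\chi\le m^2/\eta\le\mathrm{poly}$, and $\|A_j\|,\|E_j\|\le\mathrm{poly}$.

Next we bound the spectral gap of $\Gamma$. Given any pair $(\mathcal Y,\mathcal Z)$, put $\rho^2=\sum_j\|A_j\mathcal Y-\mathcal Z\|^2$. Let $\Pi_{jt}$ be the spectral projector of $A_j$ for the eigenvalue $t$, and let $\mathcal Y_t=\Pi_{1t}\mathcal Y$. Then

$$\|(A_j-t)\mathcal Y_t\|=\|\Pi_{1t}(A_j-A_1)\mathcal Y\|\le2\chi\rho.$$

The eigenvalues of $A_j$ are integers, so $\|(I-\Pi_{jt})\mathcal Y_t\|\le2\chi^2\rho$. For fixed $t$, the orthogonal projectors onto the ranges of the $\Pi_{jt}$ commute. Hence $\mathcal Y_t$ is within $2d\chi^2\rho$ of $v_t^{\otimes d}\otimes\mathcal D$. Summing over $t$ and using $\|\mathcal Z-A_1\mathcal Y\|\le\rho$, we find that $(\mathcal Y,\mathcal Z)$ is within $\rho\cdot\mathrm{poly}$ of $\mathcal N$. Thus the nonzero eigenvalues of $\Gamma$ are at least $1/\mathrm{poly}$.

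After rescaling $\Gamma$, Lemma 2.1 gives $\lambda=\mathrm{poly}$ for which $\lambda\Gamma+B$ is SPD, has an inverse of norm at most poly, and satisfies

$$\|(\lambda\Gamma+B)^{-1}w-B_0^{-1}\Pi w\|\le1/100.$$

Finally choose $\delta=1/\mathrm{poly}$ so that adding $d\delta I$ changes the solution by at most $1/100$. Then $U_j\succeq\delta I$, and the three errors together with (3.2) give (3.1). □

## 4. Positive definite coupled equations with coefficient matrices of bounded size

In this section and the next we take $H_4=I$ and $\mathcal W_2=0$. With $S=H_1-H_3H_2$,

$$U=\begin{pmatrix}I&H_3\\0&I\end{pmatrix}\begin{pmatrix}S&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\H_2&I\end{pmatrix},\qquad\mathcal Y=S^{-1}\mathcal W_1.\tag{4.1}$$

A small mode cannot store the time, so we distribute the time among the modes.

Assign each *tick* $1,\dots,n$ to a mode. A mode with $\ell$ ticks is a direct sum of coordinate subspaces, called its *levels* $0,\dots,\ell$. At level $s$, its first $s$ ticks have *elapsed*. A *configuration* is a choice of one level in each mode, and its space is the tensor product of those levels. It is *legal* if its set $\mathcal A$ of elapsed ticks is $\{1,\dots,t\}$ for some $0\le t\le n$. We then call its space $\mathcal F_t$.

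For $f:\{0,\dots,n\}\to\mathbb R$, let $D_f$ act on the space of a configuration as the scalar

$$f(0)+\sum_{t\in\mathcal A}\big(f(t)-f(t-1)\big).$$

This is a diagonal Kronecker sum, and it equals $f(t)$ on $\mathcal F_t$. Let $N$ and $N_2$ be the operators $D_f$ for $f(t)=t$ and $f(t)=t^2$.

If $t$ is the $s$th tick of its mode, a *hop* $\alpha_t$ is a map from level $s-1$ to level $s$ of that mode, extended by zero on the other levels.

**Lemma 4.1.** *The operator $N_2-N^2$ is zero on legal configurations and at least $2$ on all others. Between legal spaces, the only nonzero block of $\alpha_t$ maps $\mathcal F_{t-1}$ to $\mathcal F_t$.*

**Proof.** If $|\mathcal A|=k$, the value of $N_2-N^2$ is

$$\sum_{t\in\mathcal A}(2t-1)-k^2=2\Big(\sum_{t\in\mathcal A}t-\sum_{t=1}^kt\Big).$$

This proves the first assertion. A hop either gives zero or adds $t$ to $\mathcal A$, which proves the second. □

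**Construction 4.1.**

**Step 1.** Take an input mode and an output mode for each wire, and one mode for each gate. Every wire starts in its input mode. For each gate in turn, move its wires into its mode. At the end, move every wire into its output mode. A level of a mode is a tensor product with one factor $\mathbb R^2$ for each wire held there, or $\mathbb R$ if there is none.

**Step 2.** Put $u=e_0+e_1$. A move of a wire from mode $i$ to mode $j$ takes four consecutive ticks, with the following hops.

1. In mode $i$: the identity. The factor of the wire becomes *marked*.
2. In mode $j$: $x\mapsto x\otimes u$. The new factor is marked.
3. In mode $i$: contraction of the marked factor with $u$, which removes that factor.
4. In mode $j$: the gate, if its last wire has now arrived, and otherwise the identity. The mark is removed.

These moves use $n_0\le12g$ ticks. Add further ticks up to $n=1200n_0$, each in a new mode with two one-dimensional levels and hop $1$.

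**Step 3.** Let $M$ be the Kronecker sum whose term in each mode acts as $J$ on a marked factor and as zero on levels without a mark. Let $h(t)\in\{0,1,4\}$ be the square of the number of marks in $\mathcal F_t$. With $\mu=(n+2)^2$ and $b=30\mu^3$, set

$$B=2I-\sum_t(\alpha_t+\alpha_t^T),\qquad H_1=b^2(4n^2N_2+D_h)+B,\qquad H_2=H_3^T=b(2nN+M).$$

Take $\mathcal W_1=(n+2)\psi_0$, regarded as an element of $\mathcal F_0$.

**Theorem 4.1.** *Construction 4.1 gives a poly-bounded system in Class II, of order $d=O(g)$, that simulates $C$.*

**Proof.** The largest modes belong to CNOT gates. Their levels have dimensions $1,2,2,4,4,4,2,2,1$, with sum $22$. Every mode has a tick, so $d\le n=O(g)$.

The operator $M$ is skew-symmetric and preserves each configuration, so it commutes with $N$. Therefore

$$S=b^2\Gamma+B,\qquad\Gamma=4n^2(N_2-N^2)+D_h-M^TM.$$

On an illegal configuration, $\Gamma\succeq(8n^2-3n-n^2)I\succeq I$. On a legal one with at most one mark, $\Gamma=0$. On a legal one with two marks, $\Gamma=2(I+J\otimes J)$ on the marked factors, with eigenvalues $0$ and $4$. Hence $\Gamma$ satisfies the hypothesis of Lemma 2.1, and $\mathcal N=\bigoplus_t\mathcal N_t$ with $\mathcal N_t\subseteq\mathcal F_t$.

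We now follow a move. Identify $\mathbb R^2$ with $\mathbb C$, and define the real linear map $p(x\otimes y)=xy/\sqrt2$. Then $pp^T=I$, and $p^Tp$ is the orthogonal projector onto

$$\ker(I+J\otimes J)=\operatorname{span}\{e_0\otimes e_0-e_1\otimes e_1,\ e_0\otimes e_1+e_1\otimes e_0\}.$$

Moreover $p(x\otimes u)=p(u\otimes x)=Rx$, where $R$ is the rotation by $\pi/4$. After compression to $\mathcal N$, the second hop is thus $x\mapsto p^TRx$, and the third is $p^Tz\mapsto R^Tz$. Both are surjective isometries, and together they transfer the wire unchanged.

Consequently every compressed hop is an isometry from $\mathcal N_{t-1}$ onto $\mathcal N_t$. Let $\psi_t\in\mathcal N_t$ be the image of $\psi_0$ under the first $t$ of them. For $t\ge n_0$, it is the product of $\Psi$ on the output modes with a coordinate tensor on the other modes.

Under these isometries $B_0$ becomes $\operatorname{tridiag}(-1,2,-1)\otimes I$, where the first factor has order $n+1$. Its least eigenvalue is $4\sin^2\frac{\pi}{2(n+2)}\ge4/(n+2)^2$, and $\|B\|\le2+2n\le\mu$. Direct substitution gives

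$$\mathcal Y_0:=B_0^{-1}\mathcal W_1=\sum_{t=0}^n(n+1-t)\psi_t.$$

By Lemma 2.1, $S$ is SPD, $\|S^{-1}\|\le\mu+1$ and $\|\mathcal Y-\mathcal Y_0\|\le1/100$. By (4.1), $U$ is SPD and the system is poly-bounded.

The terms with $t<n_0$ have squared norm at most $n_0(n+1)^2$ in total, whereas $\|\mathcal Y_0\|^2\ge(n+1)^3/3$. Their sum therefore has norm at most $\|\mathcal Y_0\|/20$. The other terms sum to a tensor $\Psi\otimes\xi$, which proves the first property in Definition 2.4. The second follows because $\psi_n$ has coefficient $1$. □

## 5. Coupled equations with two unknowns and $2\times2$ coefficient matrices

Modes of size two leave no room for marks. We instead keep the wires in place and control them with two collective operators. Put

$$\Sigma=\sum_{j=1}^qZ_j,\qquad E=\sum_{j=1}^qjX_j,\qquad G=\Sigma^2+E,$$

so that $\|G\|\le2q^2$. A *step* is an invertible matrix $(I-aG-c\Sigma)^{-1}$ with rational $a,c$, where $0<|a|\le1$ and $|c|\le1$. A *word* is a product of steps. Its *cost* is the maximum of its length, the numbers $1/|a|$, and the norms of its initial partial products and their inverses.

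**Lemma 5.1.** *For every circuit $C$ of size $g$, one can compute in time poly a word of cost poly within distance $1/100$ of $C$.*

**Proof.** Call a matrix *realizable* if, for every $0<\delta<1$, a word within $\delta$ of it can be computed with cost and time polynomial in $g$ and $1/\delta$.

We first show that a product of $k\le\mathrm{poly}$ realizable matrices is realizable, provided that all products of consecutive factors and their inverses have norm at most $\rho$, with $1\le\rho\le\mathrm{poly}$. Approximate each factor within $\delta/(4k\rho^3)$. On expanding, each partial product changes by at most

$$\rho\Big(\big(1+\tfrac{\delta}{4k\rho^2}\big)^k-1\Big)\le\frac{\delta}{2\rho}.$$

The new partial products and their inverses thus have norm at most $2\rho$. Stopping inside one of the approximating words multiplies this bound by at most the cost of that word. This proves the product rule.

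Call $A$ *reachable* if $\|A\|\le\mathrm{poly}$ and $e^{\tau A}$ is realizable, uniformly for $|\tau|\le1/\max\{1,\|A\|\}$. We use three facts.

(a) *$G$ and $\Sigma$ are reachable.* Take $k$ equal steps, with $(a,c)$ obtained by rounding $(\tau/k,0)$ or $(0,\tau/k)$ to nonzero multiples of $k^{-2}q^{-2}$. The error is $O(1/k)$, and the partial products and their inverses are $O(1)$.

(b) *A linear combination $A=\sum_l\lambda_lA_l$ of poly many reachable matrices, with $|\lambda_l|\le\mathrm{poly}$, is reachable.* Put $\sigma=1+\sum_l|\lambda_l|(1+\|A_l\|)$. For $k\ge\sigma^2$,

$$\prod_le^{\tau\lambda_lA_l/k}=e^{\tau A/k}+O(\sigma^2/k^2),$$

and likewise for the inverses. The $k$th power has error $O(\sigma^2/k)$, and the product rule applies with $\rho=O(1)$.

(c) *Let $A,A'$ be reachable and $|s|\le\pi$. If $\|sA'\|\le1$ or $A'$ is skew-symmetric, then $e^{sA'}$ is realizable and $e^{sA'}Ae^{-sA'}$ is reachable.* Split $e^{\pm sA'}$ and $e^{\tau A}$ into poly many short exponentials, and apply the product rule to $e^{sA'}$ and to $e^{sA'}e^{\tau A}e^{-sA'}$.

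We nest these rules only a fixed number of times, so all polynomials have fixed degree. First, $e^{sZ}Xe^{-sZ}=\cosh(2s)X-\sinh(2s)J$, and $\Sigma$ commutes with $\Sigma^2$. With $s=1/q$ we obtain

$$e^{-s\Sigma}Ge^{s\Sigma}-e^{s\Sigma}Ge^{-s\Sigma}=2\sinh(2s)\,\Omega,\qquad\Omega=\sum_jjJ_j.$$

So the skew-symmetric matrix $\Omega$ is reachable. Next,

$$e^{\theta\Omega}\Sigma e^{-\theta\Omega}=\sum_j\big(\cos(2j\theta)Z_j+\sin(2j\theta)X_j\big).$$

Discrete Fourier inversion at $\theta=\pi k/(2q+1)$, $0\le k\le2q$, shows that all $Z_j$ and $X_j$ are reachable. Hence so are $\Sigma^2=G-E$ and $J_j$, since

$$e^XZe^{-X}-e^{-X}Ze^X=2\sinh(2)\,J.\tag{5.1}$$

Conjugation by $e^{\pi J_j/2}$ changes the sign of $Z_j$. With $\Sigma'=\Sigma-Z_i-Z_j$, the identity

$$\sum_{s,s'=\pm1}ss'(sZ_i+s'Z_j+\Sigma')^2=8Z_iZ_j$$

shows that $Z_iZ_j$ is reachable. By (5.1), so is $Z_iJ_j$.

For distinct $i,j,k$, conjugating $Z_jJ_k$ by $e^{\pi J_j/4}$ and by $e^{\pi Z_iJ_j/4}$ gives $X_jJ_k$ and $Z_iX_jJ_k$. Therefore

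$$\mathrm{CNOT}_{ij}=\exp\Big(\frac\pi4(I-Z_i)(I-X_j)J_k\Big)$$

is realizable, as is every rotation. The gates are orthogonal, so the product rule completes the proof. □

**Construction 5.1.**

**Step 1.** Let $R_{n_0}\cdots R_0$ be a word from Lemma 5.1, of cost at most an integer $\nu\le\mathrm{poly}$. Write $R_t=(I-a_tG-c_t\Sigma)^{-1}$. Put $n=n_0+10^4\nu^3$, and append steps with $a_t=1/(1000nq^2)$ and $c_t=0$ for $n_0<t\le n$.

**Step 2.** Take one mode without ticks for each wire. For each tick $1,\dots,n$, take a mode with two one-dimensional levels and hop $1$.

**Step 3.** Put $f(t)=c_t/(2a_t)$ and $h(t)=-f(t)^2-1/a_t$. Set

$$H_1=b^2N_2+E+D_h+\sum_{t=1}^na_t^{-1}\alpha_t,\qquad H_2=bN+D_f+\Sigma,\qquad H_3=bN-D_f-\Sigma.$$

Take $\mathcal W_1=-a_0^{-1}\psi_0\in\mathcal F_0$.

**Theorem 5.1.** *For a suitable $b=\mathrm{poly}$, Construction 5.1 gives a poly-bounded system in Class III, of order $d\le\mathrm{poly}$, that simulates $C$.*

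**Proof.** The diagonal operators $N,D_f,\Sigma$ commute. Hence $S=b^2(N_2-N^2)+B$, where

$$B=(D_f+\Sigma)^2+E+D_h+\sum_ta_t^{-1}\alpha_t.$$

By Lemma 4.1, $B_0$ is block bidiagonal on $\bigoplus_t\mathcal F_t$, and each $\mathcal F_t$ is a copy of $\mathcal D$. In row $t$, the subdiagonal block is $a_t^{-1}I$ and the diagonal block is

$$G+2f(t)\Sigma+\big(f(t)^2+h(t)\big)I=-a_t^{-1}R_t^{-1}.$$

The nonzero blocks of $B_0^{-1}$ are therefore $-a_sR_t\cdots R_s$ for $s\le t$. A product of appended steps is within $1/200$ of $I$, so these blocks have norm at most poly. By Lemma 2.1 and (4.1), some $b=\mathrm{poly}$ makes the system poly-bounded and puts $\mathcal Y$ within $1/100$ of the tensor with components

$$y_t=R_t\cdots R_0\psi_0\in\mathcal F_t.$$

For $t\ge n_0$ we have $\|y_t-\Psi\|\le1/50$. The earlier components have total norm at most $\nu^{3/2}$. Let $\Psi\otimes\xi$ have component $\Psi$ in $\mathcal F_t$ for $t\ge n_0$, and zero elsewhere. Then $\|\xi\|\ge100\nu^{3/2}$ and $\|\mathcal Y-\Psi\otimes\xi\|\le\|\xi\|/25$. This gives the first property in Definition 2.4, and the component in $\mathcal F_n$ gives the second. □

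## 6. Coupled equations with one unknown

System (1.3) is overdetermined, so the simulation must now be exact. The first equation will restrict the support of $\mathcal Y$. On that support, the second will split into the equations of the circuit.

We first modify the circuit. After each gate, transfer each of its wires to a fresh wire in state $e_0$, using two CNOT gates. The new circuit has at most $5g$ gates, and every wire takes part in at most five. Its output $\Psi'$ is the product of $\Psi$ with copies of $e_0$.

Each wire receives a mode of the form (control space) $\otimes\ \mathbb R^2$. We also use auxiliary modes that have only a control space. A control space has an orthonormal basis consisting of an idle state $0$ and some states $+t$ or $-t$, with *labels* $t\in\{1,\dots,n\}$. We write $[s'\leftarrow s]$ for the matrix unit that sends state $s$ to state $s'$.

A *site* $x=(t,i,j)$ is the control configuration in which mode $i$ is in state $+t$, mode $j$ is in state $-t$, and all other modes are idle. The component of a tensor at $x$ is a tensor $y_x$ on the wires. A mode has only the idle state and the states used by the sites created below.

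To *link* $x=(t,i,j)$ to $x'=(t',i,j)$ with matrices $(u,v)$ means to add

$$[+t'\leftarrow+t]\otimes u\ \text{ to }T_i,\qquad-[-t\leftarrow-t']\otimes v\ \text{ to }T_j.$$

**Construction 6.1.**

**Step 1.** Start with all $T_j=0$ and with a site $(1,i,j)$ on two auxiliary modes. Add $[+1\leftarrow+1]$ to $T_i$. Let $\mathcal W_2$ be the initial state of the wires at this site, and let $\mathcal W_1=0$.

**Step 2.** The following operations act on the current site $(t,i,j)$. The last site created becomes the current one.

- *Move $+$ to mode $i'$.* Create $(t+1,i,j)$, $(t+1,i',j)$ and $(t+2,i',j)$. Link the first to $(t,i,j)$ and the second to the third, both with $(I,I)$. Add $[0\leftarrow+(t+1)]\otimes I$ to $T_i$ and its negative to $T_{i'}$.
- *Move $-$ to mode $j'$.* Create $(t+1,i,j)$, $(t+1,i,j')$ and $(t+2,i,j')$. Link $(t,i,j)$ to the first and the third to the second, both with $(I,I)$. Add $[0\leftarrow-(t+1)]\otimes I$ to $T_j$ and its negative to $T_{j'}$.
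- *Rotation of wire $i$.* Create $(t+1,i,j)$, and link $(t,i,j)$ to it with $(e^{\theta J},I)$.
- *$\mathrm{CNOT}_{ij}$.* Create $x_0=(t+1,i,j)$, $x_1=(t+2,i,j)$ and $x'=(t+3,i,j)$. For $s=0,1$, link $(t,i,j)$ to $x_s$ with $(e_se_s^T,I)$, and link $x'$ to $x_s$ with $(e_se_s^T,X^s)$.

**Step 3.** For each gate, move $+$ to its first wire, and move $-$ to its second wire if there is one. Perform the gate, and move both signs to fresh auxiliary modes. After the last gate, keep moving both signs to fresh auxiliary modes until these final moves have created at least $100$ times as many sites as existed before them.

**Step 4.** Let $n=O(g)$ be the number of labels. Give the idle state weight $0$ and the state $\pm t$ weight $4n\pm t$. Let $H_1$ be the diagonal Kronecker sum whose value is the total weight minus $8n$.

**Theorem 6.1.** *Construction 6.1 gives a poly-bounded system in Class IV, of order $d=O(g)$, that simulates $C$.*

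**Proof.** A gate and its moves use at most $11$ labels. A wire mode therefore has size at most $2(1+5\cdot11)=112$. An auxiliary mode takes part in at most two such rounds and is smaller.

Nonzero weights lie in $[3n,5n]$. The total weight is thus $8n$ exactly when two modes are not idle and their states are $+t$ and $-t$ for some $t$. Every such configuration is a site. Hence $\ker H_1$ consists of the tensors supported on sites.

Let $y\in\ker H_1$. In every link from $x=(t,i,j)$ to $x'=(t',i,j)$, the site $x$ is the only one with mode $i$ in state $+t$. Likewise $x'$ is the only one with mode $j$ in state $-t'$. The link therefore contributes exactly $uy_x-vy_{x'}$ to $H_2y$, at the configuration with states $+t'$ and $-t$.

The last two terms in a move contribute the difference of the components at its two sites with a common label. This contribution lies at a configuration with one non-idle mode. Step 1 contributes the component at the first site. All these output configurations are distinct, so $H_2y=\mathcal W_2$ splits into separate equations. There are at most $2n$ equations and at most $2n$ sites.

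The equations of a move copy the current component, and that of a rotation applies the rotation. With $p_s=e_se_s^T$ acting on wire $i$, the equations of a CNOT gate are

$$y_{x_s}=p_sy_x,\qquad p_sy_{x'}=X_j^sy_{x_s}\qquad(s=0,1).$$

They hold exactly when $y_{x_s}=p_sy_x$ and $y_{x'}=\mathrm{CNOT}_{ij}\,y_x$. Thus (1.3) has a unique solution. All its components have norm at most $1$. Those created by the final moves equal $\Psi'$, with all wire modes idle. Both properties in Definition 2.4 now follow from Step 3.

It remains to bound the least singular value. For any $y\in\ker H_1$, the same recursion shows that each $\|y_x\|$ is at most the sum of the norms of the components of $H_2y$. Hence $\|y\|\le2n\|H_2y\|$.

For a general tensor write $y=y'+y''$, with $y'\in\ker H_1$ and $y''\perp\ker H_1$. Since $H_1$ is diagonal with integer entries, $\|y''\|\le\|H_1y\|$. Since $\|H_2\|\le4n$,

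$$\|y\|\le2n\big(\|H_2y\|+4n\|y''\|\big)+\|y''\|\le11n^2\|Ky\|.$$

So the system is poly-bounded. □

## 7. Rank bounds and computational complexity

We apply the constructions to graph states, whose matricization ranks are well understood [23]. For a graph on $q$ vertices with maximum degree at most three, put

$$\Psi_x=2^{-q/2}(-1)^{\sum_{\text{edges }ij}x_ix_j},\qquad x\in\{0,1\}^q.\tag{7.1}$$

This is the output of a circuit of size $6q$: rotate every wire by $\pi/4$, and apply $e^{-\pi J_j/4}\mathrm{CNOT}_{ij}e^{\pi J_j/4}$ for every edge.

**Lemma 7.1.** *Let $\Psi$ be given by (7.1), and suppose that $\mathcal Y\ne0$ and $\|\mathcal Y-\Psi\otimes\xi\|\le\|\mathcal Y\|/10$. For a set $\mathcal I$ of modes, let $k$ be the rank over $\mathbb F_2$ of the adjacency matrix $A$ between the wires in $\mathcal I$ and the other wires. If $\|\mathcal X-\mathcal Y\|\le\|\mathcal Y\|/2$, then $\operatorname{rank}\mathcal X_{(\mathcal I)}\ge2^{k-1}$.*

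**Proof.** Suppose that $\mathcal I$ contains $l$ wires. Up to signs of rows and columns, $\Psi_{(\mathcal I)}$ has entries $2^{-q/2}(-1)^{x^TAy}$. The Gram matrix of its rows has entry $2^{-l}$ when $A^T(x+x')=0$, and zero otherwise. It consists of constant blocks of order $2^{l-k}$, so its norm is $2^{-k}$.

Put $\Phi=\Psi\otimes\xi$. Every squared singular value of $\Phi_{(\mathcal I)}$ is then at most $2^{-k}\|\Phi\|^2$. Also $\|\mathcal X-\Phi\|\le0.6\|\mathcal Y\|\le\frac23\|\Phi\|$. If $\mathcal X_{(\mathcal I)}$ has rank $r$, the Eckart–Young theorem gives $1-r2^{-k}\le4/9$. □

**Theorem 7.1.** *There are constants $c,c'>0$ with the following property. Each of Classes I–IV contains, for infinitely many $d$, a $d^{c'}$-bounded system of order $d$ with all $L_j\le c'd$, such that every $\mathcal X$ with*

$$\|\mathcal X-\mathcal Y\|\le\tfrac12\|\mathcal Y\|$$

*has tree rank at least $2^{cd}$ in Classes I, II and IV, and at least $2^{d^c}$ in Class III.*

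**Proof.** By [5], there is $\omega>0$ such that for every large even $q$ some cubic graph on $q$ vertices has at least $\omega l$ edges leaving each set of $l\le q/2$ vertices. Simulate its circuit by Theorem 3.1, 4.1, 5.1 or 6.1. Then $q\le d=O(q)$ in Classes I, II and IV, and $q\le d\le q^{O(1)}$ in Class III.

Take any binary tree on the modes. Descend from the root, always to a child containing the most wires, until at most $2q/3$ wires remain. The resulting set $\mathcal I$ contains at least $q/3$ wires. So the matrix $A$ in Lemma 7.1 has at least $\omega q/3$ nonzero entries.

Each row and column of $A$ has at most three nonzero entries. If $k$ rows span its row space, then $A$ has at most $3k$ nonzero columns and at most $9k$ nonzero entries. Hence $k\ge\omega q/27$, and Lemma 7.1 gives the result. □

The next theorem concerns the third-order systems studied in [17].

**Theorem 7.2.** *There are constants $c,c'>0$ such that, for infinitely many $L$, Class I contains a $(\log L)^{c'}$-bounded system with $d=3$ and $L_1=L_2=L_3=L$ for which $\|\mathcal X-\mathcal Y\|\le\frac12\|\mathcal Y\|$ implies*

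$$\operatorname{rank}\mathcal X_{(j)}\ge\frac{cL}{\log L},\qquad j=1,2,3.$$

**Proof.** Take three groups of $2l$ wires, and a perfect matching with $l$ edges between each pair of groups. Apply Theorem 3.1 to the state (7.1) of this matching. The system has $L=m4^l$ with $m=O(l)$, and it is $l^{O(1)}$-bounded. For each mode the matrix $A$ has rank $2l$. By (3.1) and Lemma 7.1, each mode rank of $\mathcal X$ is at least $4^l/2=L/(2m)$. □

**Theorem 7.3.** *Fix one of Classes I–IV. The following promise problem is BQP-complete. The input consists of an integer $\beta$ in unary, a $\beta$-bounded rational system in the class, and an index of $\mathcal Y$. The task is to decide whether that entry is at least $2/3$ or at most $1/3$.*

**Proof.** Given a circuit from Lemma 2.2, Theorem 3.1, 4.1, 5.1 or 6.1 produces a simulating system in polynomial time. Its designated entry is at least $0.8$ in one case and at most $0.2$ in the other. This proves hardness.

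Conversely, each row and column of $U$ or $K$ has at most $2\sum_jL_j$ nonzero entries, which can be listed in polynomial time. The singular values lie in $[1/\beta,2d\beta]$. The required entry of $\mathcal Y$ is an entry of $U^{-1}$ or $K^+$, multiplied by a known number of modulus at most $\beta$. By Lemma 2.3, it can be estimated within $1/10$ in quantum polynomial time. □

## 8. Conclusions

On every system in Theorem 7.1, the GI algorithm with its optimal parameter reaches a fixed accuracy in a number of steps polynomial in $d$. Nevertheless, no accurate iterate has polynomial tree rank. This obstruction belongs to the solution, so it is unaffected by diagonal substitution, update strategies or preconditioning. Theorem 7.3 excludes all other polynomial-time classical solvers for these classes unless $\mathrm{BPP}=\mathrm{BQP}$.

These are worst-case results, and they do not exclude low-rank solutions for particular discretized problems. They show that a low-rank theory for coupled equations needs hypotheses beyond positive definiteness and polynomial conditioning.

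We have not settled the case of SPD blocks of bounded size, nor that of an SPD system matrix with $2\times2$ coefficients. The sizes $22$ and $112$ have not been optimized.
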